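# Completing an Arbitrary Network from Two Incomplete Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sampling model of Fotakis, Pittas and Skoulakis, each vertex of an arbitrary network hides at random, and the edges between hidden vertices are lost. The model has been used to estimate subgraph counts with the help of neighborhood queries. We ask whether the samples determine the network itself, in the sense of all its cuts at once. One sample does not, and in the worst case it saves only a constant factor in the number of queries. Two samples do, without any queries. A matrix version of the capture–recapture formula recovers all cuts of a network with $m$ edges and average degree $d$ with expected error $O(m/\sqrt{1+(1-p)d})$, where $p$ is the hiding probability. The estimator has no tuning parameter, and it knows neither $p$ nor the hidden vertices. For $p$ bounded away from zero, its error is minimax optimal, up to a constant factor, on the family of subgraphs of every network.

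## 1 Introduction

Many questions about a network concern sets of vertices that are chosen after looking at the data. For example, we search for communities, for sparse cuts, or for groups with few internal ties. Incomplete data are especially misleading for such questions. If the ties between private users are withheld, then the private users form a large independent set of the observed network, and no reweighting of the observed edges corrects this.

In this work, we show that two independent incomplete observations suffice to remove all such artifacts simultaneously, whatever the underlying network, as long as its average degree is a large enough constant.

**Previous Work and Motivation.** Work on *network completion* fills in the unobserved part of a network with the help of a generative model (Hanneke and Xing 2009; Kim and Leskovec 2011). Fotakis, Pittas, and Skoulakis (2021) dropped the generative model and adopted a more modest goal. With two samples and a constant number of neighborhood queries, they estimate the number of edges or $k$-cliques of an arbitrary network. They describe their second sample as a technical device of the analysis.

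We ask whether completion is possible in their model. Individual missing edges cannot be recovered, so we ask for a network that agrees with the true one on all cuts. The answer turns out to depend on the second sample.

**Samples, Queries and Completion: The Model.** The underlying network is a fixed simple graph $G=(V,E)$ with $n$ vertices, $m$ edges and adjacency matrix $A$. In a *sample* from $\mathcal P_{G,p}$, each vertex is *hidden* independently with probability $p\in(0,1)$, and the edges with two hidden endpoints are deleted. The algorithm sees $V$ and the remaining edges, but not the hidden set. A *query* returns the neighborhood $N(v)$ of a chosen vertex. Queries may be adaptive, and we count their expected number.

An algorithm outputs a matrix $\hat A$. Its *error* is $\|A-\hat A\|$, where
$$\|M\|=\max_{x,y\in[-1,1]^V}y^\top Mx=\max_{x\in[-1,1]^V}\|Mx\|_1 .$$
This norm lies between one and four times the cut norm $\max_{S,T\subseteq V}|\mathbf 1_S^\top M\mathbf 1_T|$. Thus it controls the number of edges between every pair of vertex sets. Since $\|A\|=2m$, the goal is an error much smaller than $m$.

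**Notation.** We write $d(v)$ for the degree of $v$ in $G$, and $d_i(v)$ for its degree in a sample $G_i$. For $\eta\in[0,1]$, let
$$\Phi_\eta(G)=\sum_{v\in V}\frac{d(v)}{\sqrt{1+\eta\, d(v)}} .$$
The summand is increasing and concave in $d(v)$. Hence $\Phi_\eta$ does not increase when edges are deleted, and
$$\Phi_\eta(G)\le \frac{nd}{\sqrt{1+\eta d}}\qquad\text{whenever } m\le nd/2. \tag{1}$$

### Our Contributions: Results and Techniques

We begin with a single sample. The obstacle is that a hole left by the hidden vertices cannot be told apart from a hole that the network already had.

**Theorem 1.** *Let $\gamma=p^2(1-p^2)$, and let every connected component of $G$ have at most $m_0$ edges. For every algorithm that uses one sample and $q$ queries, there is a spanning subgraph of $G$ on which its expected error is at least $\gamma m-qm_0$.*

So for fixed $p$, one sample without queries leaves an error of order $m$, however dense $G$ is.

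With two samples, we take our cue from the Lincoln–Petersen estimator of population size (see Seber 1982). If two independent surveys catch $n_1$ and $n_2$ individuals, with $n_{12}$ caught twice, the estimate is $n_1n_2/n_{12}$. We replace these numbers by the adjacency matrices $A_1,A_2,B$ of $G_1$, $G_2$ and $G_1\cap G_2$. This gives
$$A_1B^{+}A_2,$$
where $B^+$ is the pseudoinverse.

As an illustration, let $A=\mathbf 1\mathbf 1^\top$, the complete graph with loops. Let $h_1,h_2,h$ be the indicator vectors of the two hidden sets and of their intersection. Then
$$A_i=\mathbf 1\mathbf 1^\top-h_ih_i^\top,\qquad B=\mathbf 1\mathbf 1^\top-h_1h_1^\top-h_2h_2^\top+hh^\top .$$
If the four vectors are linearly independent, then $A_1B^+A_2=A$ exactly. Algorithm 1 is a regularized form of this formula. Our main result is that it works for every network, with no assumption of low rank, expansion or regularity.

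**Theorem 2.** *For every network $G$ and every $p$, Algorithm 1 with two independent samples from $\mathcal P_{G,p}$ and no queries satisfies*
$$\mathbb E\|A-\hat A\|\le 36\,\Phi_{1-p}(G).$$

Let $d=2m/n$. By (1) and Markov's inequality, all cuts are correct to within $\epsilon m$ with probability at least $1-\delta$ as soon as $(1-p)d\ge(72/(\epsilon\delta))^2$. There is no dependence on $n$: it suffices that an average vertex has a large constant number of visible neighbors. The same algorithm also tolerates unknown hiding probabilities that differ from vertex to vertex (Section 2).

The proof has two steps. We first show that a regression fitted on the rows visible in one sample generalizes to all rows. It remains to show that the regression fits its training data at all, which is where a low-rank assumption would normally enter. The dual of the regression is a problem of the same form with the two samples exchanged. The same generalization bound therefore controls the training error too.

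The next theorem shows that the error is optimal, and that $q$ queries are worth no more than making $O(q)$ further random vertices visible.

**Theorem 3.** *Consider an algorithm that uses $\ell\ge0$ independent samples and $q$ queries, and let $\tau=1-p^{2\ell}+2q/n<1$. There is a spanning subgraph of $G$ on which its expected error is at least*

*(a) $(1-\tau)\,\Phi_\tau(G)/48$, if $q=0$ and $G$ is arbitrary;*

*(b) $(1-\tau)^2\,\Phi_\tau(G)/24$, if $G$ is regular and bipartite.*

*Both bounds hold even if the algorithm knows $G$, $p$ and the hidden sets.*

For $\ell=2$ and $q=0$, we have $\tau\le4(1-p)$. So for *every* $G$, the minimax error over its spanning subgraphs lies between
$$\frac{p^4}{96}\,\Phi_{1-p}(G)\qquad\text{and}\qquad 36\,\Phi_{1-p}(G).$$
The lower bound uses only the estimated degrees. In this sense, recovering all cuts is no harder than recovering the degree sequence in $\ell_1$.

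Theorem 2 also covers every $\ell\ne1$ and every $q\le n$. Form two groups of $\lfloor \ell/2\rfloor$ samples. To the union of each group, add the edges found by querying each vertex independently with probability $q/(2n)$. This gives two independent samples with hiding probability $p'=p^{\lfloor \ell/2\rfloor}(1-q/(2n))$. Since $2\ell\le6\lfloor\ell/2\rfloor$, we have $\tau\le10(1-p')$. Together with (1) and Theorem 3(b), this proves the following.

**Corollary 1.** *Let $n$ be even, let $1\le d\le n/2$ be an integer, let $\ell\neq1$, and let $\tau$ be bounded away from $1$. With $\ell$ samples and $q$ queries, the minimax error over networks with $n$ vertices and at most $nd/2$ edges is $\Theta(nd/\sqrt{1+\tau d})$.*

The case $\ell=1$ is a real exception. Fix $p$ and a small enough $\epsilon>0$. Let $d\le n/2$ be at least a large constant, with $2(d+1)$ dividing $n$. The number of queries needed for expected error $\epsilon nd$ on this class is then as follows.

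| Samples | 0 | 1 | 2 |
|---|---|---|---|
| Queries | $\Theta(n/d)$ | $\Theta(n/d)$ | $0$ |

For the middle entry, Theorem 1 applied to disjoint copies of $K_{d+1}$ gives $q\ge(\gamma-2\epsilon)n/(d+1)$.

In Section 3, we turn $\hat A$ into a simple graph that contains all observed edges. We also obtain estimates for all clusterings, and for the number of $k$-cliques in every induced subgraph.

Our results are theoretical, and the constants are not optimized. We do not determine the optimal error as $p\to0$. For a single global count such as $m$, specialized estimators can be more accurate than a guarantee that holds for all cuts at once.

### Other Related Work

When the hidden set is known, the model is called *neighborhood* or *egocentric* sampling. Klusowski and Wu (2018) give minimax bounds for motif counts in that setting. Li et al. (2023) and Chan and Li (2023) impute the missing block by multiplying observed blocks with a truncated pseudoinverse. This formula goes back to pseudoskeleton approximation (Goreinov, Tyrtyshnikov, and Zamarashkin 1997), and it is the closest relative of Algorithm 1. The guarantee of Chan and Li concerns the probability matrix of a well-conditioned low-rank random graph. It requires known labels and expected visible degrees of order at least $\log n$. Sun and Zhang (2026) study imputation with covariates. Our guarantee concerns an arbitrary fixed network.

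Estimating cuts through a random set of vertices goes back at least to Arora, Karger, and Karpinski (1999). Frieze and Kannan (1999) approximate all cuts from a sample with error $\epsilon n^2$, which is informative for dense networks. Drineas, Kannan, and Mahoney (2008) and Bhaskara, Daruki, and Venkatasubramanian (2018) treat Max-Cut beyond the uniformly dense case with biased sampling. Recently, Bender and Krauthgamer (2026) obtained the optimal sample size for Max-Cut, and they recover a nearly optimal cut from the edges incident to the sampled vertices. These algorithms choose their own samples, and the last three aim at one optimal cut or its value.

If *edges* survive independently with a known probability $\eta$, then simple rescaling has error $O(\Phi_\eta(G))$ by a bound of Gittens and Tropp (2009). Theorem 2 matches this benchmark although whole blocks are missing. Our use of symmetrization and contraction for this norm follows their work and that of Rudelson and Vershynin (2007). Finally, Chang, Kolaczyk, and Yao (2022) show that replicates make subgraph densities identifiable under independent edge noise of unknown rate. Their impossibility result for one observation, like Theorem 1, rests on a symmetry, but Theorem 1 holds even when $p$ is known.

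## 2 Completing the Network from Two Samples

---

**Algorithm 1** Matrix Capture–Recapture using Two Network Samples.

**Input:** Samples $G_1,G_2$ of the underlying network $G$.
**Output:** Estimate $\hat A$ of the adjacency matrix of $G$.

1. Let $A_1,A_2,B$ be the adjacency matrices of $G_1$, $G_2$, $G_1\cap G_2$.
2. For $i=1,2$, let $W_i$ be diagonal with entries $w_i(v)=\sqrt{1+d_i(v)}$.
3. **return** $\hat A=A_1\,(BW_1^{-1}B+W_2)^{-1}\,BW_1^{-1}A_2$.

---

The inverted matrix is positive definite. For a vector $x$, we have $\hat Ax=A_1c$, where $c$ is the minimizer of
$$J(x,c)=\frac12\sum_v\frac{(A_2x-Bc)_v^2}{w_1(v)}+\frac12\sum_u w_2(u)\,c_u^2 .$$

We analyze the algorithm for a wider class of samples. Let $0<\eta\le1$ and $\kappa\ge1$. Random spanning subgraphs $G_1,G_2$ of $G$ are *$(\eta,\kappa)$-admissible* if there are random sets $S_1,S_2\subseteq V$ such that:

- the pairs $(G_1,S_1)$ and $(G_2,S_2)$ are independent;
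- $S_i$ contains each vertex independently with probability $\eta$;
- $G_i$ contains every edge of $G$ that meets $S_i$;
- each edge belongs to $G_i$ with probability at most $\kappa\eta$.

Two samples from $\mathcal P_{G,p}$ are $(1-p,2)$-admissible. If each vertex $v$ has its own hiding probability $p_v$, with $1-p_v\in[\eta,\alpha\eta]$, then the samples are $(\eta,2\alpha)$-admissible. To see this, place each visible vertex $v$ in $S_i$ with probability $\eta/(1-p_v)$.

Define the generalization gap
$$\Gamma_{12}=\sup_{x\in[-1,1]^V,\;c\in\mathbb R^V}\Big(\|Ax-A_1c\|_1-J(x,c)\Big).$$
Let $\Gamma_{21}$ be the same quantity with the two samples exchanged, also in $J$. The first lemma is deterministic.

**Lemma 1 (Exchange Lemma).** *The output of Algorithm 1 satisfies $\|A-\hat A\|\le\Gamma_{12}+\Gamma_{21}$.*

**Lemma 2.** *For $(\eta,\kappa)$-admissible samples, both $\mathbb E[\Gamma_{12}]$ and $\mathbb E[\Gamma_{21}]$ are at most $(7\kappa+4)\Phi_\eta(G)$.*

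Together they give
$$\mathbb E\|A-\hat A\|\le(14\kappa+8)\,\Phi_\eta(G),$$
and Theorem 2 is the case $\eta=1-p$, $\kappa=2$.

*Proof of Lemma 1.* Fix $x\in[-1,1]^V$. Let $c$ minimize $J(x,\cdot)$, let $J^*$ be the minimum, and put $b=W_1^{-1}(A_2x-Bc)$. The first-order condition is $W_2c=Bb$, and
$$J^*=\tfrac12b^\top W_1b+\tfrac12c^\top W_2c .$$
Therefore
$$b^\top A_2x=b^\top W_1b+b^\top Bc=2J^* .$$
Now use the pair $(0,b)$ in the definition of $\Gamma_{21}$. This gives
$$\|A_2b\|_1\le\tfrac12(Bb)^\top W_2^{-1}(Bb)+\tfrac12b^\top W_1b+\Gamma_{21}=J^*+\Gamma_{21}.$$
Since $b^\top A_2x\le\|A_2b\|_1$, we obtain $J^*\le\Gamma_{21}$. Finally,
$$\|(A-\hat A)x\|_1=\|Ax-A_1c\|_1\le J^*+\Gamma_{12}\le\Gamma_{21}+\Gamma_{12}.\qquad\blacksquare$$

For Lemma 2, we need a standard form of the contraction principle (Ledoux and Talagrand 1991). We include its short proof.

**Lemma 3.** *Let $\xi_v$, $v\in V$, be independent symmetric random variables with finitely many values. For real functions $f_v$ and $g$ on a common set, with all suprema below finite,*
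$$\mathbb E\sup_z\Big(\sum_v\xi_v|f_v(z)|+g(z)\Big)\le\mathbb E\sup_z\Big(\sum_v\xi_vf_v(z)+g(z)\Big).$$

*Proof.* We remove the absolute values one at a time. Condition on $|\xi_v|=\lambda$ and on the other variables, and absorb their terms into $g$. Twice the conditional expectation is
$$\sup_{z,z'}\big(g(z)+g(z')+\lambda|f_v(z)|-\lambda|f_v(z')|\big)\le\sup_{z,z'}\big(g(z)+g(z')+\lambda|f_v(z)-f_v(z')|\big).$$
By symmetry in $z,z'$, the last absolute value can be dropped. What remains is twice the conditional expectation with $f_v$ in place of $|f_v|$. $\blacksquare$

*Proof of Lemma 2.* By symmetry, it suffices to treat $\Gamma_{12}$. Put
$$t_v=\eta\, d(v),\qquad a_v=\sqrt{1+t_v},\qquad \varphi_v=d(v)/a_v,\qquad \Phi=\sum_v\varphi_v=\Phi_\eta(G).$$
We repeatedly use
$$\mathbb E[d_1(v)]\le\kappa t_v,\qquad \min\{t_v,\sqrt{t_v}\}\le\sqrt2\,\eta\,\varphi_v. \tag{2}$$
Let $s_v$ be the indicator of $v\in S_2$, and write $f=f(x,c)=Ax-A_1c$.

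*Step 1: the visible rows.* For $v\in S_2$, row $v$ of $A_2$ equals row $v$ of $A$, and row $v$ of $B$ equals row $v$ of $A_1$. So $f_v=(A_2x-Bc)_v$. If $d_1(v)\ge1$, we use
$$\frac{|f_v|}{\eta}\le\frac{f_v^2}{2w_1(v)}+\frac{w_1(v)}{2\eta^2}\le\frac{f_v^2}{2w_1(v)}+\frac{\sqrt{2d_1(v)}}{2\eta^2}.$$
If $d_1(v)=0$, then $|f_v|=|(Ax)_v|\le d(v)$. Summing over $S_2$ gives
$$\frac1\eta\sum_vs_v|f_v|\le\frac12\sum_v\frac{(A_2x-Bc)_v^2}{w_1(v)}+R_1,$$
where
$$R_1=\sum_vs_v\Big(\frac{\sqrt{2d_1(v)}}{2\eta^2}+\frac{d(v)}{\eta}\,\mathbf 1[d_1(v)=0]\Big).$$
Consequently, with $F(x,c)=\sum_v(1-s_v/\eta)|f_v(x,c)|$,
$$\Gamma_{12}\le R_1+\sup_{x,c}\Big(F(x,c)-\tfrac12\sum_uw_2(u)c_u^2\Big). \tag{3}$$

Since $d_1(v)$ is a nonnegative integer, Jensen's inequality and (2) give
$$\mathbb E\sqrt{d_1(v)}\le\min\{\kappa t_v,\sqrt{\kappa t_v}\}\le\sqrt2\,\kappa\eta\varphi_v .$$
Also $\mathbb P[d_1(v)=0]\le(1-\eta)^{d(v)}\le e^{-t_v}\le1/a_v$. As $S_2$ is independent of $G_1$, we get $\mathbb E[R_1]\le(\kappa+1)\Phi$.

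*Step 2: making the penalty deterministic.* Call $u$ *deficient* if $|N(u)\cap S_2|<t_u/4$. By the Chernoff bound, this has probability at most $e^{-9t_u/32}\le e^{-t_u/4}$. If $u$ is not deficient, then $d_2(u)\ge t_u/4$, and hence $w_2(u)\ge a_u/2$.

Let $Y_u=\sum_v(A_1)_{uv}(1+s_v/\eta)$. Setting $c_u$ to zero changes $F$ by at most $Y_u|c_u|$. Since $w_2(u)\geq 1$,
$$Y_u|c_u|-\tfrac12w_2(u)c_u^2\le\tfrac12Y_u^2 .$$
Setting all deficient coordinates to zero in (3) therefore gives $\Gamma_{12}\le R_1+R_2+R_3$, where
$$R_2=\frac12\sum_{u\text{ deficient}}Y_u^2,\qquad R_3=\sup_{x,c}\Big(F(x,c)-\tfrac14\sum_ua_uc_u^2\Big).$$

If $u$ is deficient, then $\sum_{v\in N(u)}(1+s_v/\eta)\le\frac54d(u)$. In that case $Y_u\le\frac54d(u)$ and $\mathbb E[Y_u\mid S_2]\le\frac54\kappa\eta\, d(u)$. Hence
$$\mathbb E[R_2]\le\frac{25}{32}\kappa\sum_u\eta\, d(u)^2e^{-t_u/4}=\frac{25}{32}\kappa\sum_u\varphi_u\,t_u\sqrt{1+t_u}\,e^{-t_u/4}\le4\kappa\Phi .$$
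The last step holds because $(1+t)^{3/2}e^{-t/4}$ is maximized at $t=5$, where it is less than $5$.

*Step 3: passing to all rows.* Condition on $G_1$, which fixes the functions $f_v$. Let $s'$ be an independent copy of $s$, and put $\xi_v=(s'_v-s_v)/\eta$. These variables are independent and symmetric, with $\mathbb E|\xi_v|\le2$ and $\mathbb E[\xi_v^2]\le2/\eta$.

Since $\mathbb E[s'_v/\eta]=1$, Jensen's inequality followed by Lemma 3 gives
$$\mathbb E[R_3\mid G_1]\le\mathbb E_\xi\sup_{x,c}\Big(\xi^\top(Ax-A_1c)-\tfrac14\sum_ua_uc_u^2\Big)=\mathbb E_\xi\Big[\|A\xi\|_1+\sum_u\frac{(A_1\xi)_u^2}{a_u}\Big].$$
All suprema are finite because of the quadratic penalty. By (2),
$$\mathbb E|(A\xi)_u|\le\min\big\{2d(u),\sqrt{2d(u)/\eta}\big\}\le3\varphi_u,\qquad \frac{\mathbb E[(A_1\xi)_u^2]}{a_u}\le\frac{2\,\mathbb E[d_1(u)]}{\eta\, a_u}\le2\kappa\varphi_u .$$
So $\mathbb E[R_3]\le(2\kappa+3)\Phi$. Adding the three bounds proves the lemma. $\blacksquare$

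## 3 Recovering a Network, Its Clusterings and Its k-Cliques

The matrix $\hat A$ need not be symmetric or nonnegative. We now project it onto weighted networks and round the result. For a symmetric matrix $M$ and a set $U\subseteq V$, let $\rho_k(M,U)$ be the sum, over all $k$-subsets of $U$, of the product of their $\binom k2$ weights. Thus $\rho_k(A,U)$ is the number of $k$-cliques in $G[U]$.

**Theorem 4.** *Let $m\ge1$, let $\Delta$ be a known upper bound on the degrees of $G$ (for example $n-1$), and put $\Phi=\Phi_{1-p}(G)$. From two samples, one can compute in polynomial time a weighted network $M$ with the following property. There is a random variable $X$ with $\mathbb E[X]\le145\,\Phi$ such that, simultaneously:*

*(a) $\|A-M\|\le X$;*

*(b) for every partition of $V$, into any number of parts, the weight of $M$ inside the parts is within $X/2$ of the number of edges of $G$ inside the parts;*

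*(c) for every $U\subseteq V$ and $k\ge2$, we have $|\rho_k(A,U)-\rho_k(M,U)|\le\Delta^{k-2}X/2$.*

*Randomized rounding of $M$ gives a simple graph $\hat G\supseteq G_1\cup G_2$ with expected error $O(\Phi)$.*

Fotakis, Pittas, and Skoulakis (2021) measure the error of a $k$-clique count against the number of stars $s_{k-1}(G)=\sum_v\binom{d(v)}{k-1}$. For a $d$-regular network with $d\ge k$, part (c) with $\Delta=d$ gives expected error $O_k\big(s_{k-1}(G)/\sqrt{1+(1-p)d}\big)$ for all $2^n$ induced subgraphs at once.

*Proof.* Let $\|Z\|_*$ be the maximum of $\sum_{u,v}Z_{uv}\langle f_u,g_v\rangle$ over vectors $f_u,g_v$ of Euclidean length at most one. Grothendieck's inequality gives $\|Z\|\le\|Z\|_*\le2\|Z\|$, and $\|Z\|_*$ is the value of a semidefinite program (see Alon and Naor 2006).

Let $\mathcal M$ be the polytope of symmetric matrices with zero diagonal, entries in $[0,1]$, row sums at most $\Delta$, and entry $1$ on every observed edge. It contains $A$. By semidefinite programming, find $M\in\mathcal M$ that minimizes $\|M-\hat A\|_*$ up to an additive error of $1$. Put $X=\|A-M\|_*$. Then
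$$X\le2\|A-\hat A\|_*+1\le4\|A-\hat A\|+1 .$$
Since $m\ge1$ implies $\Phi\ge1$, Theorem 2 gives $\mathbb E[X]\le145\,\Phi$.

Part (a) is immediate. For (b), let $f_v=g_v$ be the basis vector indexed by the part containing $v$.

For (c), write $k!\,\rho_k$ as a sum over $U^k$. Tuples with a repeated vertex contribute zero. Replace $A$ by $M$ in one of the $\binom k2$ factors at a time. Each difference has the form
$$\sum_{u,v\in U}(A-M)_{uv}\sum_{z\in U^{k-2}}f_u(z)g_v(z).$$
Here $g_v(z)$ is the product of the weights between $v$ and $z$, and $f_u(z)$ is the product of the weights between $u$ and $z$ and within $z$. All weights lie in $[0,1]$ and all row sums are at most $\Delta$. So $\|f_u\|_2^2$ and $\|g_v\|_2^2$ are at most $\Delta^{k-2}$, and each difference is at most $\Delta^{k-2}X$ in absolute value. Part (c) follows from $\binom k2/k!\le1/2$.

For the rounding, include each pair $\{u,v\}$ in $\hat G$ independently with probability $M_{uv}$. We use Theorem 3 of Gittens and Tropp (2009): if $Z$ has independent mean-zero entries, then $\mathbb E\|Z\|$ is at most twice the expected sum of the Euclidean lengths of all its rows and columns.

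Apply this, given $M$, to the upper triangular part of the rounding error. Let $\mu_v$ be the sum of row $v$ of $M$. Row $v$ and column $v$ each have expected length at most
$$\min\{\sqrt{\mu_v},2\mu_v\}\le\sqrt{d(v)}+2|\mu_v-d(v)| .$$
We have $\sum_v\sqrt{d(v)}\le\sqrt2\,\Phi$ and $\sum_v|\mu_v-d(v)|\le X$. Counting both triangular parts, the rounding adds at most $8\sqrt2\,\Phi+16X$ to the error in expectation. $\blacksquare$

## 4 Lower Bounds

In both proofs, we choose the input as a random spanning subgraph of $G$ and bound the average error. Some subgraph then has at least this expected error.

### One Sample

*Proof of Theorem 1.* Let $C_1,C_2,\dots$ be the components of $G$, with $m_1,m_2,\dots$ edges. In $C_i$, draw two independent vertex sets $P_i^0,P_i^1$, each containing every vertex independently with probability $p$. Let $C_i^j$ be $C_i$ without the edges inside $P_i^j$.

Draw independent fair bits $\sigma_i$. The input is the union of the graphs $C_i^{\sigma_i}$, and the hidden set is the union of the sets $P_i^{1-\sigma_i}$. This hidden set has the required distribution and is independent of the input.

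In component $i$, the sample lacks exactly the edges inside $P_i^0$ and those inside $P_i^1$. So it does not depend on $\sigma_i$. Give the algorithm all sets $P_i^j$, and answer a query in $C_i$ by revealing $\sigma_i$. When the algorithm stops, the bits of the unqueried components are still fair.

Let $D_i$ be the norm of the difference between the adjacency matrices of $C_i^0$ and $C_i^1$. Then $D_i\le2m_0$. Testing with $x=y=\mathbf 1_{P_i^0}$ counts twice each edge that lies inside $P_i^0$ but not inside $P_i^1$. Hence $\mathbb E[D_i]\ge2\gamma m_i$.

By the triangle inequality, the conditional expected error on the diagonal block of an unqueried component is at least $D_i/2$. Moreover, the norm of a matrix is at least the sum of the norms of its diagonal blocks. Indeed, multiply the two optimal vectors of each block by a common random sign, independently for different blocks, and take expectations. The expected error is therefore at least
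$$\tfrac12\sum_i\mathbb E[D_i]-qm_0\ge\gamma m-qm_0.\qquad\blacksquare$$

### Any Number of Samples

*Proof of Theorem 3.* Fix a partition $V=L\cup R$ and biases $\beta_v\in(0,1/4]$ for $v\in L$, to be chosen below. Give each $v\in L$ an independent uniform sign $\sigma_v$. Given the signs, keep each edge from $v\in L$ to $R$ independently with probability $(1+\sigma_v\beta_v)/2$. Delete all other edges. The resulting graph is the input.

Testing with $x=\mathbf 1_R$ shows that the error is at least $\sum_{v\in L}e_v$, where $e_v$ is the absolute difference between the degree of $v$ in the input and $(\hat A\mathbf 1_R)_v$.

Reveal the hidden sets. Call an edge of $G$ between $L$ and $R$ *read* if one of its endpoints is queried or is visible in some sample. The algorithm learns only whether each read edge was kept. Let $r_v$ and $u_v$ be the numbers of read and unread edges from $v\in L$ to $R$. Let $Z_v$ be the number of kept edges minus the number of deleted edges among those read at $v$.

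The choice of edges to read depends only on earlier observations and on randomness independent of the input. So the posterior odds of $\sigma_v=1$ are $e^{2\lambda_vZ_v}$, where
$$\lambda_v=\operatorname{artanh}\beta_v\le\tfrac{16}{15}\beta_v .$$
Each sign thus has posterior probability at least $(1-\lambda_v|Z_v|)/2$. The conditional means of the degree of $v$ under the two signs differ by $\beta_vu_v$. By Jensen's inequality and the triangle inequality,
$$\mathbb E[e_v]\ge\frac{\beta_v}{2}\,\mathbb E\big[u_v(1-\lambda_v|Z_v|)\big]. \tag{4}$$

Given the signs, $Z_v-\sigma_v\beta_vr_v$ is a sum of martingale differences, one for each edge read at $v$. Each has conditional variance at most one. Therefore
$$\mathbb E|Z_v|\le\beta_v\,\mathbb E[r_v]+\sqrt{\mathbb E[r_v]}. \tag{5}$$
The same holds conditionally on any event determined by the hidden sets.

*(a)* Let $\beta_v=1/(4\sqrt{1+\tau d(v)})$, and let $d_R(v)$ be the number of neighbors of $v$ in $R$. Averaging over uniformly random partitions, we can choose $L,R$ so that
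$$\sum_{v\in L}\frac{d_R(v)}{\sqrt{1+\tau d(v)}}\ge\frac{\Phi_\tau(G)}4 .$$
A given edge from $v$ to $R$ is unread with probability $p^{2\ell}=1-\tau$. On this event, $v$ is hidden in all samples, so the conditional mean of $r_v$ is at most $(1-p^\ell)d(v)\le\tau d(v)$. By (5), the conditional mean of $\lambda_v|Z_v|$ is at most $\frac{16}{15}(\frac1{16}+\frac14)=\frac13$.

Writing $u_v$ in (4) as a sum of indicators gives $\mathbb E[e_v]\ge(1-\tau)\beta_vd_R(v)/3$. The sum over $L$ is at least $(1-\tau)\Phi_\tau(G)/48$.

*(b)* Let $G$ be $d$-regular with $d\geq 1$, and let $L,R$ be its two sides. Give all vertices of $L$ the bias $\beta=(1-\tau)/(4\sqrt{1+\tau d})$. The expected number of read edges is at most
$$(1-p^{2\ell})\frac{nd}2+qd=\frac{\tau nd}2 .$$
So the average of $\mathbb E[r_v]$ over $L$ is at most $\tau d$. By (5) and concavity, the average of $\lambda_v\mathbb E|Z_v|$ is at most
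$$\tfrac{16}{15}\big(\beta^2\tau d+\beta\sqrt{\tau d}\big)\le\frac{1-\tau}3 .$$
Finally, $u_v(1-\lambda_v|Z_v|)\ge d-r_v-d\lambda_v|Z_v|$. Summing (4) over $L$ gives
$$\sum_{v\in L}\mathbb E[e_v]\ge\frac n2\cdot\frac\beta2\cdot\frac{2(1-\tau)d}3=\frac{(1-\tau)^2}{24}\,\Phi_\tau(G).\qquad\blacksquare$$

## References

Alon, N.; and Naor, A. 2006. Approximating the Cut-Norm via Grothendieck's Inequality. *SIAM Journal on Computing* 35(4): 787–803.

Arora, S.; Karger, D.; and Karpinski, M. 1999. Polynomial Time Approximation Schemes for Dense Instances of NP-Hard Problems. *Journal of Computer and System Sciences* 58(1): 193–210.

Bender, I.; and Krauthgamer, R. 2026. Optimal Sample Complexity for Max-Cut. arXiv:2611.03205.

Bhaskara, A.; Daruki, S.; and Venkatasubramanian, S. 2018. Sublinear Algorithms for MAXCUT and Correlation Clustering. arXiv:1802.06992.

Chan, G. M. A.; and Li, T. 2023. Fitting Low-rank Models on Egocentrically Sampled Partial Networks. In *Proc. of AISTATS 2023*. arXiv:2303.11230.

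Chang, J.; Kolaczyk, E. D.; and Yao, Q. 2022. Estimation of Subgraph Densities in Noisy Networks. *Journal of the American Statistical Association* 117. arXiv:1803.02488.

Drineas, P.; Kannan, R.; and Mahoney, M. W. 2008. Sampling Subproblems of Heterogeneous Max-Cut Problems and Approximation Algorithms. *Random Structures & Algorithms* 32(3): 307–333.

Fotakis, D.; Pittas, T.; and Skoulakis, S. 2021. Estimating the Number of Induced Subgraphs from Incomplete Data and Neighborhood Queries. In *Proc. of the AAAI Conference on Artificial Intelligence* 35(5).

Frieze, A.; and Kannan, R. 1999. Quick Approximation to Matrices and Applications. *Combinatorica* 19(2): 175–220.

Gittens, A.; and Tropp, J. A. 2009. Error Bounds for Random Matrix Approximation Schemes. arXiv:0911.4108.

Goreinov, S. A.; Tyrtyshnikov, E. E.; and Zamarashkin, N. L. 1997. A Theory of Pseudoskeleton Approximations. *Linear Algebra and its Applications* 261: 1–21.

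Hanneke, S.; and Xing, E. 2009. Network Completion and Survey Sampling. In *Proc. of AISTATS 2009*, 209–215.

Kim, M.; and Leskovec, J. 2011. The Network Completion Problem: Inferring Missing Nodes and Edges in Networks. In *Proc. of SDM 2011*, 47–58.

Klusowski, J. M.; and Wu, Y. 2018. Counting Motifs with Graph Sampling. In *Proc. of COLT 2018*. arXiv:1802.07773.

Ledoux, M.; and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.

Li, T.; Wu, Y.-J.; Levina, E.; and Zhu, J. 2023. Link Prediction for Egocentrically Sampled Networks. *Journal of Computational and Graphical Statistics*.

Rudelson, M.; and Vershynin, R. 2007. Sampling from Large Matrices: An Approach through Geometric Functional Analysis. *Journal of the ACM* 54(4).

Seber, G. A. F. 1982. *The Estimation of Animal Abundance and Related Parameters*, 2nd edition. Griffin.

Sun, G.; and Zhang, W. 2026. Flexible Imputation of Incomplete Network Data. arXiv:2604.03171.
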